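\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\law}{\overset{\mathrm{law}}{\longrightarrow}}
\newcommand{\mix}{\overset{\mathrm{mix}}{\longrightarrow}}

\begin{document}

\begin{center}
{\Large\textbf{Exceptional drifts and the optimal simultaneous estimation rate for the non-ergodic weighted fractional Ornstein-Uhlenbeck process}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $B$ be a weighted fractional Brownian motion with $a>-1$, $|b|<1$, $|b|<a+1$, and let $X(\theta)$ solve $X_0=0$, $dX_t=\theta X_tdt+dB_t$. For each $\theta>0$, the least squares estimator is known to converge to $\theta$ almost surely, at an exponential rate. We ask what can be achieved for all $\theta$ at once, along one path of $B$. We show that least squares fails exactly on an infinite discrete random set of drifts, of intensity $\sqrt{a+1-b^2}\,d\theta/(2\pi\theta)$, and we find its limits there under continuous-time and discrete-time observation. We then prove that no estimator can recover these drifts faster than at rate $\sqrt t$, and we determine the optimal constant. An explicit estimator attains this bound, is $\sqrt t$-consistent simultaneously for all $\theta$ in any compact interval, and keeps the exponential rate at every other drift.
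\end{abstract}

\noindent\textbf{Key words}: Weighted fractional Ornstein-Uhlenbeck process; Uniform consistency; Zeros of Gaussian processes; Asymptotic efficiency.

\section{Introduction}

The drift of an explosive linear system can be estimated with an exponentially small error, even when the noise has memory. For fractional and other Gaussian noises this is proved in \cite{BEO,EEO,Lu}. Discrete observations are treated in \cite{EAA}, and autoregressions with dependent errors in \cite{Blu}.

Fix $a>-1$ and $b$ with $|b|<1$, $|b|<a+1$. The weighted fractional Brownian motion (wfBm) $B=B^{a,b}$ of \cite{BGT} is the continuous centered Gaussian process with
\begin{equation}\label{cov}
E(B_tB_s)=\int_0^{s\wedge t}u^a\left[(t-u)^b+(s-u)^b\right]du,\qquad s,t\geq0 .
\end{equation}
It is self-similar of index $(a+b+1)/2$, and it is a multiple of a fractional Brownian motion when $a=0$. For $\theta>0$, let $X(\theta)$ be the solution of
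\begin{equation}\label{model}
X_0=0,\qquad dX_t=\theta X_tdt+dB_t .
\end{equation}
With $t_i=i\Delta_n$ and $T_n=n\Delta_n$, the usual least squares-type estimators (LSEs) of $\theta$ are
\begin{equation}\label{lse}
\widetilde\theta_t=\frac{X_t^2}{2\int_0^tX_s^2ds},\qquad
\hat\theta_n=\frac{\sum_{i=1}^nX_{t_{i-1}}(X_{t_i}-X_{t_{i-1}})}{\Delta_n\sum_{i=1}^nX_{t_{i-1}}^2},\qquad
\check\theta_n=\frac{X_{T_n}^2}{2\Delta_n\sum_{i=1}^nX_{t_{i-1}}^2}.
\end{equation}
They were studied for part of the range of $(a,b)$ in \cite{SYY,CSC}, and for the whole range by Alsenafi, Al-Foraih and Es-Sebaiy \cite{AAE}. In particular, it is shown in \cite{AAE} that, for each $\theta>0$, $\widetilde\theta_t\to\theta$ almost surely and $t^{-a/2}e^{\theta t}(\widetilde\theta_t-\theta)$ converges in law to a multiple of a Cauchy variable.

The null set in this result depends on $\theta$. Yet (\ref{model}) is solved path by path, so that one path of $B$ defines $X(\theta)$ for every $\theta$. Write $\widetilde\theta_t(\theta)$ for the estimator computed from $X(\theta)$, and likewise for other estimators. Our question is the following.
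\begin{quote}
\emph{Along one path of the noise, does least squares recover all drifts at once? If not, can another estimator do so, and how fast?}
\end{quote}
This is the relevant notion when the drift may depend on the noise. It is also the relevant one when the same simulated noise is reused for all parameter values, as in simulation-based inference \cite{DS,Tau}. The answer involves the random variable $Z_\infty=\int_0^\infty e^{-\theta s}B_sds$ of \cite{AAE}, regarded now as a function of $\theta$. Put
\begin{equation}\label{zeta}
\zeta(\theta)=\theta\int_0^\infty e^{-\theta s}B_sds,\qquad \Ex=\{\theta>0:\ \zeta(\theta)=0\}.
\end{equation}
The set $\Ex$ is almost surely infinite, and we show that it is exactly the set where $\widetilde\theta_t(\theta)$ does not converge to $\theta$. Our main results, Theorems \ref{th-upper} and \ref{th-lower}, say that consistency for all drifts can be restored but the exponential rate cannot. The optimal simultaneous rate is $\sqrt t$, and the optimal asymptotic variance at a drift $\theta\in\Ex$ is $2\theta$, whatever $a$ and $b$ are. To our knowledge these results are new even for Brownian noise.

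Several ingredients are borrowed. The forward-looking solution (\ref{Y}) below is the analogue of the noncausal solution of an explosive autoregression \cite{BD}. Such solutions are responsible for the inconsistency of least squares in vector models with a repeated explosive root \cite{PM}; see also \cite{SR}. That is the closest phenomenon we know of, but there the parameter is fixed and the dimension is at least two. For $a=0$, the stationary process behind $\Ex$ was studied by Molchan \cite{Mol} in connection with persistence, and for $a=b=0$ it governs the real zeros of random polynomials \cite{DPSZ}. Whitening the observations by a fractional operator is a familiar device \cite{KLB,MRY}, and so is the use of two-point tests to bound coverage probabilities \cite{WW}.

Section 2 collects the properties of $\Ex$ and the estimates that we need. Sections 3 and 4 deal with the LSEs under continuous-time and discrete-time observation. Section 5 constructs the new estimator and proves its optimality, and Section 6 concludes. Three standard facts on Gaussian processes are stated in the Appendix.

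\section{Auxiliary Results}

The underlying $\sigma$-field is the completion of the one generated by $B$. Throughout, $K=[\theta_1,\theta_2]$ with $0<\theta_1<\theta_2$, and $C$ denotes constants that may depend on $a,b,K$. We write $N$ for a standard normal variable independent of $B$, and we set $\max\emptyset=0$. The notation $\xi_t\mix\xi$ means that $(\xi_t,B)\law(\xi,B)$ with $\xi$ independent of $B$. In this convergence $B$ may be replaced by any measurable function of $B$ with values in a Polish space, because bounded continuous functions of $B$ are dense in $L^1$.

\subsection{The forward solution and the set $\Ex$}

By (\ref{cov}) and the substitution $u=t-(t-s)x$,
\begin{equation}\label{incr}
E(B_t-B_s)^2=2\int_s^tu^a(t-u)^bdu\leq Ct^a(t-s)^{b+1},\qquad 0\leq s<t .
\end{equation}
By Kolmogorov's criterion, $B$ is locally H\"older continuous of every order less than $\frac12\min(b+1,a+b+1)$, and each moment of $n^{-a/2}\sup_{0\leq v\leq1}|B_{n+v}-B_n|$ is bounded in $n\geq1$. The Borel-Cantelli lemma and summation over unit intervals give an almost surely finite $C_\omega$ such that
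\[
|B_{t+v}-B_t|\leq C_\omega(1+t)^{a/2+1/4}(1+v)^{|a|+2},\qquad t,v\geq0 .
\]
Hence $\zeta$ is analytic on $(0,\infty)$, and we may define
\begin{equation}\label{Y}
Y_t(\theta)=\theta\int_0^\infty e^{-\theta v}(B_{t+v}-B_t)dv .
\end{equation}
Since $X_t(\theta)=B_t+\theta\int_0^te^{\theta(t-s)}B_sds$, almost surely
\begin{equation}\label{dec}
X_t(\theta)=e^{\theta t}\zeta(\theta)-Y_t(\theta)\quad\mbox{for all }t,\theta,\qquad
\sup_{\theta\in K}|Y_t(\theta)|=O\big((1+t)^{a/2+1/4}\big).
\end{equation}

\begin{lemma}\label{l-cov}
Let $j_\theta(x)=\theta\int_0^\infty e^{-\theta v}[(x+v)^b-x^b]dv$. For $0\leq s\leq r$ and $\theta,\eta>0$,
\begin{align}
E[Y_s(\theta)Y_r(\eta)]&=\Gamma(b+1)(\theta^{-b}+\eta^{-b})\int_r^\infty u^ae^{-\theta(u-s)-\eta(u-r)}du\nonumber\\
&\quad+\int_s^ru^ae^{-\theta(u-s)}j_\eta(r-u)du .\label{covY}
\end{align}
Moreover, $|E[Y_s(\theta)Y_r(\theta)]|\leq Cs^a(1+r-s)^{b-1}$ for $1\leq s\leq r$ and $\theta\in K$, and $E[B_sY_r(\theta)]=O(r^{b-1})$ as $r\to\infty$ with $s,\theta$ fixed.
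\end{lemma}

\begin{proof}
Put $\alpha_t(u)=1_{\{u<t\}}$ and $\beta_t(u)=(t-u)^b1_{\{u<t\}}$. Then (\ref{cov}) reads
\[
E(B_sB_t)=\int_0^\infty u^a[\alpha_s(u)\beta_t(u)+\alpha_t(u)\beta_s(u)]du .
\]
Apply the functional $f\mapsto\theta\int_0^\infty e^{-\theta v}(f_{s+v}-f_s)dv$ in the time variable. It sends $\alpha(u)$ to $e^{-\theta(u-s)}1_{\{u\geq s\}}$. It sends $\beta(u)$ to $\Gamma(b+1)\theta^{-b}e^{-\theta(u-s)}$ if $u\geq s$, and to $j_\theta(s-u)$ if $u<s$. Fubini's theorem gives (\ref{covY}), and also $E[B_sY_r(\theta)]=\int_0^su^aj_\theta(r-u)du$.

The bounds follow from $|j_\theta(x)|\leq Cx^{b-1}$ for $x\geq1$, from $|j_\theta(x)|\leq C(1+x^b)$ for $x\leq1$, and from $u^a\leq s^a(1+u-s)^{|a|}$ for $u\geq s\geq1$.
\end{proof}

\begin{lemma}\label{l-set}
The process $\zeta(e^x)/\sqrt{E\zeta(e^x)^2}$, $x\in\mathbb R$, is stationary, with correlation function
\[
\rho(x)=\frac{\cosh(bx/2)}{\cosh^{a+1}(x/2)} .
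\]
The zeros of $\zeta$ are almost surely simple, and $\log\Ex$ is a stationary point process of intensity
\[
\lambda=\frac{\sqrt{a+1-b^2}}{2\pi}>0 .
\]
In particular $P(\Ex\cap K\neq\emptyset)>0$. Almost surely, $\#(\Ex\cap[1,r])$ and $\#(\Ex\cap[1/r,1])$ are both equivalent to $\lambda\log r$ as $r\to\infty$.
\end{lemma}

\begin{proof}
Since $\zeta=Y_0$, formula (\ref{covY}) yields
\begin{equation}\label{covz}
E[\zeta(\theta)\zeta(\eta)]=\Gamma(a+1)\Gamma(b+1)\frac{\theta^{-b}+\eta^{-b}}{(\theta+\eta)^{a+1}},
\end{equation}
which gives $\rho$. We have $-\rho''(0)=(a+1-b^2)/4$, which is positive because $b^2\leq|b|<a+1$. By Theorem \ref{A-rice}, the zeros are simple and their intensity is $\pi^{-1}\sqrt{-\rho''(0)}=\lambda$. Finally, the condition $|b|<a+1$ says precisely that $\rho(x)\to0$ as $x\to\infty$. The stationary Gaussian process is therefore ergodic, and the last assertion follows from Birkhoff's theorem.
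\end{proof}

\begin{definition}
An exceptional drift is a random variable $\vartheta$ such that $\vartheta\in\Ex$ almost surely.
\end{definition}

The successive points of $\Ex$ to the right and to the left of $1$ form a countable family of exceptional drifts that exhausts $\Ex$. An exceptional drift depends on the whole path of $B$, so we need limit theorems that are uniform in $\theta$.

\begin{lemma}\label{l-lln}
Let $\sigma^2(\theta)=\Gamma(b+1)\theta^{-b-1}$. As $t,n\to\infty$:
\begin{itemize}
\item[(i)] almost surely, $t^{-a-1}\int_0^tY_s(\theta)^2ds\to\sigma^2(\theta)/(a+1)$ uniformly on $K$;
\item[(ii)] $t^{-a/2}Y_t(\cdot)\mix Y_\infty(\cdot)$ in $C(K)$, where $Y_\infty$ is a centered Gaussian process with variance $\sigma^2(\theta)$;
\item[(iii)] $n^{-a-1}\sum_{i=1}^n(B_i-B_{i-1})^2\to 2/[(a+1)(b+1)]$ in probability.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix $\theta$. By Lemma \ref{l-cov}, $EY_s(\theta)^2\sim\sigma^2(\theta)s^a$ and, for $t\geq2$,
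\[
\mathrm{Var}\int_1^tY_s(\theta)^2ds\leq C\int_1^ts^{2a}ds\int_0^t(1+x)^{2b-2}dx\leq Ct^{(2a+1)^++(2b-1)^+}\log^2t .
\]
The exponent is less than $2a+2$. For $a\geq-\frac12$ this follows from $b<1$. For $a<-\frac12$ we have $b<a+1<\frac12$, so the exponent is $0$. Chebyshev's inequality and the Borel-Cantelli lemma give the convergence along $t=k^m$, $k\in\mathbb N$, for a large fixed $m$. It extends to all $t$ because the integral increases with $t$. Thus it holds almost surely for all rational $\theta$.

By (\ref{dec}), $y=Y(\theta)-Y(\eta)$ solves $y'=\theta y+(\theta-\eta)Y(\eta)$ and has polynomial growth. Therefore
\begin{equation}\label{res}
Y_s(\theta)-Y_s(\eta)=(\eta-\theta)\int_0^\infty e^{-\theta v}Y_{s+v}(\eta)dv .
\end{equation}
Put $[f]_t=(t^{-a-1}\int_0^tf_s^2ds)^{1/2}$. For $t\geq1$ and $\theta,\eta\in K$, Minkowski's inequality gives
\[
[Y(\theta)-Y(\eta)]_t\leq|\theta-\eta|\int_0^\infty e^{-\theta_1v}(1+v)^{(a+1)/2}dv\ \sup_{r\geq t}[Y(\eta)]_r .
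\]
Taking $\eta$ in an arbitrarily fine finite rational net of $K$, we obtain uniform convergence.

(ii) The covariances of $t^{-a/2}Y_t(\cdot)$ converge by (\ref{covY}). By (\ref{res}), $t^{-a}E|Y_t(\theta)-Y_t(\eta)|^2\leq C|\theta-\eta|^2$ for $t\geq1$, which gives tightness. Lastly, $t^{-a/2}E[B_sY_t(\theta)]=O(t^{b-1-a/2})\to0$, because $b<\min(1,a+1)\leq1+a/2$. As all these variables are jointly Gaussian, the limit is independent of $B$.

(iii) Let $\xi_i=B_i-B_{i-1}$. By (\ref{incr}), $E\xi_i^2\sim2i^a/(b+1)$. For $i<j$,
\[
|E\xi_i\xi_j|=\left|\int_{i-1}^iu^a[(j-u)^b-(j-1-u)^b]du\right|\leq Ci^a(1+j-i)^{b-1}.
\]
As in (i), the variance of $\sum_{i\leq n}\xi_i^2$ is $o(n^{2a+2})$.
\end{proof}

\subsection{Approximate whitening of the noise}

This subsection is used only in Section 5. Let $I^\gamma f(t)=\Gamma(\gamma)^{-1}\int_0^t(t-s)^{\gamma-1}f(s)ds$ for $\gamma>0$, let $I^0$ be the identity, and let $I^{-\gamma}=\frac d{dt}I^{1-\gamma}$ for $0<\gamma<1$. Define
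\begin{equation}\label{MV}
\kappa=2\Gamma(b+1)\cos\frac{\pi b}2,\qquad M=\kappa^{-1/2}I^{-b/2}B,\qquad V(\theta)=\kappa^{-1/2}I^{-b/2}X(\theta).
\end{equation}
If $f(0)=0$ and $f$ is locally H\"older of order greater than $\gamma\in(0,1)$, then $g=I^{-\gamma}f$ is continuous, $g(0)=0$ and $f=I^\gamma g$; see \cite[\S13]{SKM}. When $b>0$, this applies to $B$ and $X(\theta)$ with $\gamma=b/2$, because $a>-1$. Thus, in all cases, $M$ and $V(\theta)$ are continuous and
\[
V_t(\theta)=M_t+\theta\int_0^tV_s(\theta)ds .
\]
Since $I^{|b|/2}$ is a continuous injection of $C[0,t]$ into itself, it has a Borel left inverse. Hence the restrictions of $X(\theta)$ and $V(\theta)$ to $[0,t]$ are Borel functions of one another, and these functions do not involve $\theta$. The same is true of $B$ and $M$.

Let $\Hi$ be the real space $L^2(0,\infty)$. We write $\|\cdot\|$ for its norm and for the operator norm, and $\|\cdot\|_2$ for the Hilbert-Schmidt norm. The Mellin transform $\mathcal Mf(y)=\int_0^\infty f(u)u^{-1/2+iy}du$ satisfies $\langle f,g\rangle=\frac1{2\pi}\int_{\mathbb R}\mathcal Mf\,\overline{\mathcal Mg}\,dy$. We use the following elements of $\Hi$:
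\begin{align*}
\chi_s(u)&=u^{a/2}1_{\{u\leq s\}},& e_\theta(u)&=u^{a/2}e^{-\theta u},\\
\ell_s^\theta(u)&=u^{a/2}e^{\theta(s-u)}1_{\{u\leq s\}},& k_s^\theta(u)&=(u/s)^{a/2}e^{-\theta(u-s)}1_{\{u>s\}} .
\end{align*}
They are related by
\begin{equation}\label{split}
e^{\theta s}e_\theta=\ell_s^\theta+s^{a/2}k_s^\theta .
\end{equation}

\begin{lemma}\label{l-white}
There is an even continuous function $q>0$ with $|q(y)-1|\leq C/(1+|y|)$ and the following property. Let $Q$ be the bounded, invertible, self-adjoint operator given by $\mathcal MQf=q\,\mathcal Mf$. Then $M_s=W(Q\chi_s)$, where $W$ is an isonormal Gaussian process on $\Hi$ that generates the same $\sigma$-field as $B$. Moreover,
\begin{equation}\label{lap}
W(Qe_\theta)=\theta\int_0^\infty e^{-\theta s}M_sds=\kappa^{-1/2}\theta^{b/2}\zeta(\theta).
\end{equation}
\end{lemma}

\begin{proof}
Put $\mu=(a+1)/2$ and $p_\pm=\mu\pm b/2>0$. We define $q$ by
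\[
q(y)^2=\frac{\mathrm{Re}\,[\Gamma(p_++iy)\Gamma(p_--iy)]}{\cos(\pi b/2)\,|\Gamma(\mu+iy)|^2}.
\]
The right side is even and continuous, and it is positive at $0$. For $y>0$, the product in brackets has argument $\int_{p_-}^{p_+}\mathrm{Im}\frac{\Gamma'}{\Gamma}(x+iy)dx$, and the integrand equals $\sum_{n\geq0}y/((x+n)^2+y^2)>0$. Let $p=\min(p_+,p_-)$. Since $|b|<1$, the argument is bounded in absolute value by
\[
\int_p^{p+1}\mathrm{Im}\frac{\Gamma'}{\Gamma}(x+iy)dx=\arg(p+iy)<\frac\pi2 .
\]
So the right side is positive everywhere. By Stirling's formula, with $z=\mu+iy$,
\[
\frac{\Gamma(z+b/2)\Gamma(\bar z-b/2)}{\Gamma(z)\Gamma(\bar z)}=e^{ib\arg z}\big(1+O(1/|y|)\big),\qquad|y|\to\infty .
\]
This gives the bound on $q-1$.

The process $M$ is continuous, Gaussian and self-similar of index $\mu$. Hence $E\sup_{s\leq2^n}|M_s|=C2^{n\mu}$, and $M$ has polynomial growth almost surely. The second equality in (\ref{lap}) is then the convolution rule for Laplace transforms.

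Parseval's identity for $u^{p_\pm-1/2}e^{-\theta u}$ and $u^{p_\mp-1/2}e^{-\eta u}$ reads
\[
\frac1{2\pi}\int_{\mathbb R}\Gamma(p_\pm+iy)\Gamma(p_\mp-iy)\theta^{-\mu-iy}\eta^{-\mu+iy}dy=\frac{\Gamma(a+1)(\theta/\eta)^{\pm b/2}}{(\theta+\eta)^{a+1}} .
\]
We add these two identities and use $\mathcal Me_\theta(y)=\Gamma(\mu+iy)\theta^{-\mu-iy}$ and (\ref{covz}). The result is
\[
\langle Qe_\theta,Qe_\eta\rangle=\kappa^{-1}(\theta\eta)^{b/2}E[\zeta(\theta)\zeta(\eta)] .
\]
Since $e_\theta=\theta\int_0^\infty e^{-\theta s}\chi_sds$, the continuous functions $\langle Q\chi_s,Q\chi_r\rangle$ and $E(M_sM_r)$ have the same double Laplace transform, so they are equal. The vectors $Q\chi_s$ span a dense subspace of $\Hi$. Thus $Q\chi_s\mapsto M_s$ extends to the required isometry $W$.
\end{proof}

Put $U_s(\theta)=s^{-a/2}\theta\int_0^\infty e^{-\theta v}(M_{s+v}-M_s)dv$. By Lemma \ref{l-white}, $V_s(\theta)=W(Q\ell_s^\theta)$ and $U_s(\theta)=W(Qk_s^\theta)$. As in (\ref{dec}), almost surely for all $s,\theta>0$,
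\begin{equation}\label{decV}
V_s(\theta)=\kappa^{-1/2}\theta^{b/2}e^{\theta s}\zeta(\theta)-s^{a/2}U_s(\theta).
\end{equation}

\begin{lemma}\label{l-op}
Define $A=A_t^\theta$ on $\Hi$ by $Af(s)=1_{[1,t]}(s)\langle k_s^\theta,f\rangle$. Uniformly in $\theta,\eta\in K$ and $t\geq2$,
\begin{gather}
\|A\|\leq C,\qquad\|k_t^\theta-k_t^\eta\|\leq C|\theta-\eta|,\qquad\|A_t^\theta-A_t^\eta\|_2\leq C\sqrt t\,|\theta-\eta|,\label{op1}\\
\|A(Q-I)\|_2+\|(Q-I)A\|_2\leq C\sqrt{\log t},\label{op2}\\
\|k_t^\theta\|^2=\frac1{2\theta}+O(1/t),\quad\|A\|_2^2=\frac t{2\theta}+O(\log t),\quad\|AQ\|_2^2=\frac t{2\theta}+O(\log^2t).\label{op3}
\end{gather}
Moreover, as $t\to\infty$,
\begin{equation}\label{op4}
t^{-1}\|A_t^\theta(A_t^\eta)^*\|_2^2\longrightarrow\frac1{2\theta\eta(\theta+\eta)} .
\end{equation}
\end{lemma}

\begin{proof}
For $s\geq1$, both $|k_s^\theta(u)|$ and $|\partial_\theta k_s^\theta(u)|$ are at most $Ce^{-\theta_1(u-s)/2}1_{\{u>s\}}$. This gives (\ref{op1}), the first bound by Young's convolution inequality. It also gives $|\mathcal Mk_s^\theta(y)|\leq Cs^{-1/2}$. Since $q-1\in L^2(\mathbb R)$,
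\[
\|A(Q-I)\|_2^2=\int_1^t\|(Q-I)k_s^\theta\|^2ds\leq C\log t .
\]
In the variable $\log u$, the operator $Q-I$ is a convolution with a square integrable function. Hence $\|(Q-I)1_{[1,t]}\|_2^2\leq C\log t$, and (\ref{op2}) follows from $A=1_{[1,t]}A$.

Next, $\|k_s^\theta\|^2=\int_0^\infty(1+v/s)^ae^{-2\theta v}dv=1/(2\theta)+O(1/s)$. Splitting the integral at $|y|=s$, we also get
\[
\left|\|Qk_s^\theta\|^2-\|k_s^\theta\|^2\right|\leq C\int_{\mathbb R}\frac{|\mathcal Mk_s^\theta(y)|^2}{1+|y|}dy\leq C\frac{\log(1+s)}s .
\]
Integration over $[1,t]$ gives (\ref{op3}).

Finally, $A_t^\theta(A_t^\eta)^*$ has kernel $\langle k_s^\theta,k_r^\eta\rangle$ on $[1,t]^2$, which is bounded by $Ce^{-\theta_1|r-s|/2}$. As $s\to\infty$, $\langle k_s^\theta,k_{s+x}^\eta\rangle$ tends to $e^{-\theta x}/(\theta+\eta)$ if $x\geq0$, and to $e^{\eta x}/(\theta+\eta)$ if $x<0$. Dominated convergence gives (\ref{op4}).
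\end{proof}

\section{LSE for all drifts under continuous-time observation}

We first describe the whole random function $\theta\mapsto\widetilde\theta_t(\theta)$. It is close to the identity, except for an exponentially narrow dip to $0$ at each point of $\Ex$. Put
\[
\varepsilon_t(\theta)=\left(\frac{2\Gamma(b+1)}{(a+1)\theta^b}\right)^{1/2}t^{(a+1)/2}e^{-\theta t}.
\]

\begin{theorem}\label{th-cont}
Almost surely, for every $K$, as $t\to\infty$,
\begin{equation}\label{unif}
\sup_{\theta\in K}\left|\widetilde\theta_t(\theta)-\frac{\theta\,\zeta(\theta)^2}{\zeta(\theta)^2+\varepsilon_t(\theta)^2}\right|\longrightarrow0 .
\end{equation}
Consequently, almost surely:
\begin{itemize}
\item[(i)] $\widetilde\theta_t(\theta)\to\theta$ for all $\theta\notin\Ex$, and $\widetilde\theta_t(\theta)\to0$ for all $\theta\in\Ex$;
\item[(ii)] $\sup_{\theta\in K}|\widetilde\theta_t(\theta)-\theta|\to\max(\Ex\cap K)$;
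\item[(iii)] $\widetilde\theta_t\big(\theta+x\varepsilon_t(\theta)/\zeta'(\theta)\big)\to\theta x^2/(1+x^2)$ for all $\theta\in\Ex$ and $x\in\mathbb R$.
\end{itemize}
Moreover, for every exceptional drift $\vartheta$,
\begin{equation}\label{chi}
t\,\widetilde\theta_t(\vartheta)\law\frac{a+1}2N^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $z=e^{\theta t}\zeta(\theta)$ and $w=e^{\theta t}\varepsilon_t(\theta)$. By (\ref{dec}),
\begin{equation}\label{ratio}
\frac{\widetilde\theta_t(\theta)}\theta=\frac{(z-Y_t)^2}{z^2(1-e^{-2\theta t})-4\theta z\int_0^te^{-\theta(t-s)}Y_sds+2\theta\int_0^tY_s^2ds}.
\end{equation}
The following estimates hold almost surely, uniformly on $K$. By (\ref{dec}), both $Y_t$ and $\int_0^te^{-\theta(t-s)}Y_sds$ are $O(t^{a/2+1/4})=o(w)$. By Lemma \ref{l-lln}(i), $2\theta\int_0^tY_s^2ds=w^2(1+o(1))$. Since $2|z|w\leq z^2+w^2$, the numerator in (\ref{ratio}) is $z^2+o(z^2+w^2)$ and the denominator is $(z^2+w^2)(1+o(1))$. This proves (\ref{unif}) for each $K$. Using the intervals $[1/m,m]$, we get it for all $K$ at once, and (i) follows.

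The function $\theta\varepsilon_t^2/(\zeta^2+\varepsilon_t^2)$ is at most $\theta$ and equals $\theta$ on $\Ex$. It tends to $0$ uniformly on $K$ outside any neighborhood of $\Ex\cap K$. This gives (ii).

For (iii), let $\eta_t=\theta+x\varepsilon_t(\theta)/\zeta'(\theta)$, which is well defined because the zeros are simple. Then $\zeta(\eta_t)/\varepsilon_t(\theta)\to x$. Also $\varepsilon_t(\eta_t)/\varepsilon_t(\theta)\to1$, since $t|\eta_t-\theta|\to0$. Now apply (\ref{unif}).

Finally, $X(\vartheta)=-Y(\vartheta)$, so that
\[
t\,\widetilde\theta_t(\vartheta)=\frac{(t^{-a/2}Y_t(\vartheta))^2}{2t^{-a-1}\int_0^tY_s(\vartheta)^2ds}.
\]
On $\{\vartheta\in K\}$, Lemma \ref{l-lln}(i)--(ii) shows that this converges in law to $\frac{a+1}2Y_\infty(\vartheta)^2/\sigma^2(\vartheta)$, where $Y_\infty$ is independent of $\vartheta$. Letting $K$ increase to $(0,\infty)$, we obtain (\ref{chi}).
\end{proof}

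\section{LSEs at exceptional drifts under discrete-time observation}

At a fixed drift, both $\hat\theta_n$ and $\check\theta_n$ are consistent \cite{AAE}. At an exceptional drift both fail, and the limit of $\hat\theta_n$ depends on the sign of $b$.

\begin{theorem}\label{th-disc}
Let $\vartheta$ be an exceptional drift, and suppose that $\Delta_n\to0$ and $T_n\to\infty$. Then $T_n\check\theta_n(\vartheta)\law\frac{a+1}2N^2$, and
\begin{equation}\label{diff}
\Delta_n^{-b}\big(\check\theta_n(\vartheta)-\hat\theta_n(\vartheta)\big)\longrightarrow\frac{\vartheta^{b+1}}{\Gamma(b+2)}\quad\mbox{in probability.}
\end{equation}
In particular, $\hat\theta_n(\vartheta)$ converges in probability to $0$ if $b>0$, to $-\vartheta$ if $b=0$, and to $-\infty$ if $b<0$.
\end{theorem}

\begin{proof}
Write $X=X(\vartheta)=-Y(\vartheta)$. By Lemma \ref{l-lln}(i), $\int_0^{T_n}X_s^2ds\sim\sigma^2(\vartheta)T_n^{a+1}/(a+1)$ almost surely. For $s\in[t_{i-1},t_i]$, equation (\ref{model}) gives
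\begin{equation}\label{loc}
\left|(X_s-X_{t_{i-1}})-(B_s-B_{t_{i-1}})\right|^2\leq\vartheta^2\Delta_n\int_{t_{i-1}}^{t_i}X_r^2dr .
\end{equation}
By (\ref{incr}), $\sum_i\int_{t_{i-1}}^{t_i}E(B_s-B_{t_{i-1}})^2ds\leq C\Delta_n^{b+1}T_n^{a+1}$. It follows that $\sum_i\int_{t_{i-1}}^{t_i}(X_s-X_{t_{i-1}})^2ds=o_P(T_n^{a+1})$. By the triangle inequality in $L^2[0,T_n]$,
\begin{equation}\label{den}
T_n^{-a-1}\Delta_n\sum_{i=1}^nX_{t_{i-1}}^2\longrightarrow\frac{\sigma^2(\vartheta)}{a+1}\quad\mbox{in probability.}
\end{equation}
The first assertion now follows from (\ref{chi}).

By self-similarity and Lemma \ref{l-lln}(iii),
\[
\Delta_n^{-b}T_n^{-a-1}\sum_{i=1}^n(B_{t_i}-B_{t_{i-1}})^2\longrightarrow\frac2{(a+1)(b+1)}\quad\mbox{in probability.}
\]
The sum over $i$ of the right side of (\ref{loc}) is $O(\Delta_nT_n^{a+1})=o(\Delta_n^bT_n^{a+1})$. Hence the same limit holds with $X$ in place of $B$. Combining it with (\ref{den}) and the identity
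\[
\check\theta_n-\hat\theta_n=\frac{\sum_{i=1}^n(X_{t_i}-X_{t_{i-1}})^2}{2\Delta_n\sum_{i=1}^nX_{t_{i-1}}^2},
\]
we obtain (\ref{diff}).
\end{proof}

\section{Optimal estimation for all drifts}

In this section $a$ and $b$ are known, and $X$ is observed on $[0,t]$.

\subsection{An estimator with simultaneous rate $\sqrt t$}

We keep the LSE when the path has visibly exploded. Otherwise we discard the end of the path and use the energy of the whitened observation $V=\kappa^{-1/2}I^{-b/2}X$. For $t\geq16$, put $\tau=t-t^{3/4}$ and
\begin{equation}\label{star}
\theta_t^\star=\begin{cases}\widetilde\theta_t&\mbox{if }|X_t|\geq e^{\sqrt t},\\[2mm]
\dfrac{\tau}{2\int_1^\tau s^{-a}V_s^2ds}&\mbox{if }|X_t|<e^{\sqrt t}.\end{cases}
\end{equation}
Let $G$ be a continuous centered Gaussian process on $(0,\infty)$, independent of $B$, with
\[
E[G(\theta)G(\eta)]=\frac{4\theta\eta}{\theta+\eta}.
\]

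\begin{theorem}\label{th-upper}
Almost surely, for every $\theta\notin\Ex$, we have $\theta_t^\star(\theta)=\widetilde\theta_t(\theta)$ for all large $t$. As $t\to\infty$, jointly with $B$,
\begin{equation}\label{sup}
\sqrt t\,\sup_{\theta\in K}|\theta_t^\star(\theta)-\theta|\law\max_{\theta\in\Ex\cap K}|G(\theta)|,
\end{equation}
and, for every exceptional drift $\vartheta$,
\begin{equation}\label{clt}
\sqrt t\,\big(\theta_t^\star(\vartheta)-\vartheta\big)\law\sqrt{2\vartheta}\,N .
\end{equation}
\end{theorem}

By the first assertion and (\ref{ratio}), the error of $\theta_t^\star$ is exponentially small at every $\theta\notin\Ex$. At each fixed $\theta$, it has the Cauchy limit found in \cite{AAE}.

\begin{proof}
The first assertion is clear from (\ref{dec}).

\emph{Step 1.} We show that, in $C(K)$,
\begin{equation}\label{Xi}
\Xi_t(\theta):=\sqrt t\left(\frac t{2\int_1^tU_s(\theta)^2ds}-\theta\right)\mix G(\theta).
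\end{equation}
Since $U_s(\theta)=W(Qk_s^\theta)$, we have, with $A=A_t^\theta$ and the notation $I_2$ of the Appendix,
\[
\int_1^tU_s(\theta)^2ds=\|AQ\|_2^2+\sqrt t\,I_2(S_t^\theta),\qquad S_t^\theta=t^{-1/2}QA^*AQ .
\]
By (\ref{op1}), $\|S_t^\theta\|\to0$ and $\|S_t^\theta-S_t^\eta\|_2\leq C|\theta-\eta|$. The latter bound gives tightness of $\theta\mapsto I_2(S_t^\theta)$. By (\ref{op2}), $\|S_t^\theta-t^{-1/2}A^*A\|_2\to0$. Hence, by (\ref{op4}),
\[
E[I_2(S_t^\theta)I_2(S_t^\eta)]=2\,\mathrm{tr}(S_t^\theta S_t^\eta)\longrightarrow\frac1{\theta\eta(\theta+\eta)} .
\]
We apply Lemma \ref{A-clt} to linear combinations of the $S_t^\theta$ and use (\ref{op3}). This gives
\[
\sqrt t\left(\frac1t\int_1^tU_s(\theta)^2ds-\frac1{2\theta}\right)\mix-\frac{G(\theta)}{2\theta^2}\quad\mbox{in }C(K).
\]
The delta method for $x\mapsto1/(2x)$ yields (\ref{Xi}).

\emph{Step 2.} Let $K_t=\{\theta\in K:|X_t(\theta)|<e^{\sqrt t}\}$. By (\ref{dec}), almost surely for large $t$, the quantity $|z|=e^{\theta t}|\zeta(\theta)|$ is at least $\frac12e^{\sqrt t}$ on $K\setminus K_t$ and at most $2e^{\sqrt t}$ on $K_t$.

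Since $Y$ has polynomial growth uniformly on $K$, formula (\ref{ratio}) shows that
\[
\sqrt t\sup_{\theta\in K\setminus K_t}|\theta_t^\star(\theta)-\theta|\longrightarrow0\quad\mbox{almost surely.}
\]
For $\theta\in K_t$ and $1\leq s\leq\tau$, formula (\ref{decV}) gives
\[
|s^{-a/2}V_s(\theta)+U_s(\theta)|\leq C\sqrt t\,\exp\big(\sqrt t-\theta_1t^{3/4}\big),
\]
which tends to $0$ faster than any power of $t$. Together with Step 1 and $\tau/t\to1$, this gives
\[
\sup_{\theta\in K_t}\left|\sqrt t\,\big(\theta_t^\star(\theta)-\theta\big)-\Xi_\tau(\theta)\right|\longrightarrow0\quad\mbox{in probability.}
\]

\emph{Step 3.} By (\ref{dec}), $K_t$ eventually contains $\Ex\cap K$. Since $\sup_{K_t}|\zeta|\to0$, the set $K_t$ is eventually contained in any given neighborhood of $\Ex\cap K$, and it is eventually empty if $\Ex\cap K$ is empty. By (\ref{Xi}), $\Xi_\tau$ is asymptotically equicontinuous in probability. Thus the left side of (\ref{sup}) equals $\max_{\Ex\cap K}|\Xi_\tau|+o_P(1)$, and (\ref{sup}) follows from (\ref{Xi}).

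On $\{\vartheta\in K\}$, the left side of (\ref{clt}) equals $\Xi_\tau(\vartheta)+o_P(1)$. It therefore converges to $G(\vartheta)$, whose conditional law given $B$ is $\mathcal N(0,2\vartheta)$. Letting $K$ increase to $(0,\infty)$, we obtain (\ref{clt}).
\end{proof}

\subsection{A lower bound for every estimator}

We now show that (\ref{clt}) cannot be improved at any exceptional drift, even on a small event.

\begin{theorem}\label{th-lower}
For each $t$, let $\theta_t^\circ$ be a real Borel function of $(X_s)_{s\leq t}$. For every exceptional drift $\vartheta$, every event $F$ and every $x>0$,
\begin{equation}\label{low}
\liminf_{t\to\infty}P\left(F\cap\left\{\sqrt t\,|\theta_t^\circ(\vartheta)-\vartheta|\geq x\right\}\right)\geq P\left(F\cap\left\{\sqrt{2\vartheta}\,|N|\geq x\right\}\right).
\end{equation}
For $\theta_t^\circ=\theta_t^\star$, the limit exists and equality holds.
\end{theorem}

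The idea is to perturb the noise so that a zero of $\zeta$ moves by an amount of order $t^{-1/2}$, while the path observed at that zero does not change on $[0,t]$.

\begin{proof}
The last assertion follows from (\ref{clt}). We prove (\ref{low}) in four steps. Put
\[
p_x(\theta)=P(\sqrt{2\theta}\,|N|\geq x),\qquad\delta=2x/\sqrt t .
\]
By Subsection 2.2, $\theta_t^\circ(\theta)=\varphi_t(V(\theta))$ for a Borel function $\varphi_t$ on $C[0,t]$.

\emph{Step 1: the noise seen from a zero.} Let $n_\theta=Qe_\theta/\|Qe_\theta\|$, and let $\Pi_\theta$ be the orthogonal projection onto $n_\theta^\perp$. By (\ref{lap}), $W(n_\theta)=\zeta(\theta)/\sqrt{E\zeta(\theta)^2}$. The vector $\partial_\theta n_\theta$ is orthogonal to $n_\theta$, and by Lemma \ref{l-set} its norm is $\pi\lambda/\theta$. Let $m_\theta$ be the corresponding unit vector. Both $n_\theta$ and $m_\theta$ are continuous in $\theta$. Let $M^\theta$ be the continuous version of $W(\Pi_\theta Q\chi_s)$, $s\geq0$. By Theorem \ref{A-rice}, for Borel $\Psi\geq0$,
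\begin{equation}\label{palm}
\int\Psi\,d\nu:=E\sum_{\theta\in\Ex}\Psi(\theta,M)=\lambda\int_0^\infty E\left[\sqrt{\pi/2}\,|W(m_\theta)|\,\Psi(\theta,M^\theta)\right]\frac{d\theta}\theta .
\end{equation}
The measure $\nu$ is finite on each set $K\times C[0,\infty)$. It suffices to prove that, for every nonnegative $\psi\in L^1(\nu)$,
\begin{equation}\label{goal}
\liminf_{t\to\infty}\int\psi\,1_{\{|\varphi_t(V(\theta))-\theta|\geq\delta/2\}}\,d\nu\geq\int\psi\,p_x(\theta)\,d\nu .
\end{equation}
Indeed, $F$ and $\vartheta$ are almost surely Borel functions of $M$, and the choice $\psi=1_F1_{\{\vartheta=\theta\}}$ gives (\ref{low}). Both sides of (\ref{goal}) are $1$-Lipschitz in $\psi\in L^1(\nu)$. We may therefore assume that $\psi=\psi(\theta,M_{s_1},\dots,M_{s_d})$ is nonnegative and continuous, with compact support in $(0,\infty)\times\mathbb R^d$.

Define a weight and a finite measure on $C[0,t]$ by
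\begin{gather*}
\gamma_\theta=\sqrt{\pi/2}\,|W(m_\theta)|\,\psi(\theta,M^\theta_{s_1},\dots,M^\theta_{s_d}),\\
\mathbf P_\theta^t(\mathcal A)=E\left[\gamma_\theta\,1_{\mathcal A}\big((W(\Pi_\theta Q\ell_s^\theta))_{s\leq t}\big)\right].
\end{gather*}
We claim that, for each fixed $\theta>0$ and all Borel sets $\mathcal A_t\subset C[0,t]$,
\begin{equation}\label{claim}
\liminf_{t\to\infty}\left[\mathbf P_\theta^t(\mathcal A_t)+\mathbf P_{\theta+\delta}^t(\mathcal A_t^c)\right]\geq p_x(\theta)\,E\gamma_\theta .
\end{equation}
This implies (\ref{goal}). Indeed, by (\ref{palm}) the integral on the left of (\ref{goal}) equals
\begin{multline*}
\lambda\int_0^\infty\left[\mathbf P_\theta^t(\varphi_t\geq\theta+\delta/2)+\mathbf P_\theta^t(\varphi_t\leq\theta-\delta/2)\right]\frac{d\theta}\theta\\
\geq\lambda\int_0^\infty\left[\mathbf P_\theta^t(\varphi_t\geq\theta+\delta/2)+\mathbf P_{\theta+\delta}^t(\varphi_t<\theta+\delta/2)\right]\frac{d\theta}{\theta+\delta},
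\end{multline*}
and Fatou's lemma applies. It remains to prove (\ref{claim}). From now on $\theta$ is fixed, $\eta=\theta+\delta$ and $A=A_t^\theta$.

\emph{Step 2: moving the zero.} Let $A^0f(s)=-1_{(0,1)}(s)s^{-a/2}\langle\ell_s^\theta,f\rangle$. This operator is Hilbert-Schmidt, since $s^{-a}\|\ell_s^\theta\|^2\leq Cs$ on $(0,1)$. Define
\[
\mathcal Tf=f+\delta(A^0+A)f-\frac{\langle k_t^\eta-k_t^\theta,f\rangle}{\|k_t^\eta\|^2}\,k_t^\eta .
\]
We show that
\begin{equation}\label{move}
f\perp e_\theta\quad\Longrightarrow\quad\mathcal Tf\perp e_\eta\ \mbox{ and }\ \langle\ell_s^\eta,\mathcal Tf\rangle=\langle\ell_s^\theta,f\rangle\ \mbox{ for all }s\leq t .
\end{equation}
Let $f\perp e_\theta$ and $v(s)=\langle\ell_s^\theta,f\rangle$. By (\ref{split}), $v(s)=-s^{a/2}\langle k_s^\theta,f\rangle$. Hence $\mathcal Tf(s)=f(s)-\delta s^{-a/2}v(s)$ on $(0,t)$. Almost everywhere on that interval,
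\[
v'(s)=\theta v(s)+s^{a/2}f(s)=\eta v(s)+s^{a/2}\mathcal Tf(s).
\]
As $v(0)=0$, this means that $v(s)=\langle\ell_s^\eta,\mathcal Tf\rangle$ for $s\leq t$. The definition of $\mathcal T$ also gives $\langle k_t^\eta,\mathcal Tf\rangle=\langle k_t^\theta,f\rangle$. So, by (\ref{split}),
\[
e^{\eta t}\langle e_\eta,\mathcal Tf\rangle=v(t)+t^{a/2}\langle k_t^\theta,f\rangle=0,
\]
and (\ref{move}) is proved.

Put $\widetilde{\mathcal T}=Q^{-1}\mathcal TQ$. By (\ref{move}), $\widetilde{\mathcal T}$ maps $\Hi_0:=n_\theta^\perp$ into $n_\eta^\perp$, and
\begin{equation}\label{same}
\langle Q\ell_s^\eta,\widetilde{\mathcal T}f\rangle=\langle Q\ell_s^\theta,f\rangle,\qquad f\in\Hi_0,\ s\leq t .
\end{equation}
The rank one term of $\mathcal T$ has norm $O(\delta)$ by (\ref{op1}) and (\ref{op3}). Also $Q^{-1}AQ-A=Q^{-1}[A(Q-I)-(Q-I)A]$. Thus, by (\ref{op2}),
\begin{equation}\label{near}
\|\widetilde{\mathcal T}-I-\delta A\|_2=O\big(\delta\sqrt{\log t}\big)\longrightarrow0 .
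\end{equation}

\emph{Step 3: a change of measure.} The orthonormal pair $(n_\eta,m_\eta)$ converges to $(n_\theta,m_\theta)$. By composing two plane rotations, we get an orthogonal operator $\mathcal R$ with $\mathcal Rn_\theta=n_\eta$, $\mathcal Rm_\theta=m_\eta$ and $\|\mathcal R-I\|_2\to0$. Let $\Lambda$ be the restriction of $\mathcal R^*\widetilde{\mathcal T}$ to $\Hi_0$. It maps $\Hi_0$ into itself. By (\ref{near}) and (\ref{op1}), as operators on $\Hi_0$,
\begin{equation}\label{Lam}
\|\Lambda-I-\delta\Pi_\theta A\Pi_\theta\|_2\to0,\qquad\|\Lambda-I\|\to0 .
\end{equation}
For large $t$, $\Lambda$ is thus invertible, and $S_t=\Lambda^*\Lambda-I$ is Hilbert-Schmidt with $\|S_t\|<1$. Extend $S_t$ to $\Hi$ by $S_tn_\theta=0$, and let $L_t$ be the density associated with it in Lemma \ref{A-dens}. Under $L_tdP$, the process $(W(f))_{f\in\Hi_0}$ has covariance operator $(\Lambda^*\Lambda)^{-1}$. Therefore, if $J=\Lambda^*\mathcal R^*:n_\eta^\perp\to\Hi_0$, the process $(W(Jf))_{f\perp n_\eta}$ is isonormal under $L_tdP$.

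The definition of $\mathbf P_\eta^t$ involves only the variables $W(f)$ with $f\perp n_\eta$. Moreover, (\ref{same}) says that $J\Pi_\eta Q\ell_s^\eta=\Pi_\theta Q\ell_s^\theta$ for $s\leq t$. Consequently,
\[
\mathbf P_\eta^t(\mathcal A)=E\left[L_t\gamma_t'\,1_{\mathcal A}\big((W(\Pi_\theta Q\ell_s^\theta))_{s\leq t}\big)\right],
\]
where
\[
\gamma_t'=\sqrt{\pi/2}\,|W(Jm_\eta)|\,\psi\big(\eta,W(J\Pi_\eta Q\chi_{s_1}),\dots,W(J\Pi_\eta Q\chi_{s_d})\big).
\]
It follows that
\begin{equation}\label{overlap}
\mathbf P_\theta^t(\mathcal A_t)+\mathbf P_\eta^t(\mathcal A_t^c)\geq E\left[\min(\gamma_\theta,L_t\gamma_t')\right].
\end{equation}
Since $Jm_\eta\to m_\theta$ and $J\Pi_\eta Q\chi_{s_i}\to\Pi_\theta Q\chi_{s_i}$ in $\Hi$, we have $\gamma_t'\to\gamma_\theta$ in probability.

\emph{Step 4: the limit of $L_t$.} The operator $A-\Pi_\theta A\Pi_\theta$ has rank at most two and bounded norm. Also $\|(\Lambda-I)^*(\Lambda-I)\|_2\leq\|\Lambda-I\|\,\|\Lambda-I\|_2\to0$. So (\ref{Lam}) gives $\|S_t\|\to0$ and $\|S_t-\delta(A+A^*)\|_2\to0$. The kernels of $A$ and $A^*$ have disjoint supports. Hence, by (\ref{op3}),
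\[
\|S_t\|_2^2=2\delta^2\|A\|_2^2+o(1)\longrightarrow4x^2/\theta .
\]
By Lemmas \ref{A-clt} and \ref{A-dens}, with $c=x\sqrt{2/\theta}$,
\[
\log L_t=-\tfrac12I_2(S_t)-\tfrac14\|S_t\|_2^2+o(1)\mix cN-c^2/2 .
\]
By Fatou's lemma for convergence in law, the lower limit of the right side of (\ref{overlap}) is at least
\[
E\gamma_\theta\cdot E\min\big(1,e^{cN-c^2/2}\big)=E\gamma_\theta\cdot P(|N|\geq c/2)=p_x(\theta)\,E\gamma_\theta .
\]
This proves (\ref{claim}), and the theorem follows.
\end{proof}

\begin{corollary}\label{cor}
For every family of estimators $\theta_t^\circ$, every $K$ and every $x>0$,
\begin{equation}\label{suplow}
\liminf_{t\to\infty}P\Big(\sqrt t\,\sup_{\theta\in K}|\theta_t^\circ(\theta)-\theta|\geq x\Big)\geq P\Big(\sqrt{2\max(\Ex\cap K)}\,|N|\geq x\Big)>0 .
\end{equation}
Moreover, almost surely, $\limsup_{t\to\infty}\sqrt t\,|\theta_t^\circ(\theta)-\theta|=\infty$ for every $\theta\in\Ex$.
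\end{corollary}

\begin{proof}
For (\ref{suplow}), take $\vartheta=\max(\Ex\cap(0,\theta_2])$ and $F=\{\Ex\cap K\neq\emptyset\}$ in (\ref{low}), and use Lemma \ref{l-set}.

Next, let $\vartheta$ be any exceptional drift and $F=\{\sup_{n\in\mathbb N}\sqrt n\,|\theta_n^\circ(\vartheta)-\vartheta|<x\}$. The left side of (\ref{low}) vanishes, so $P(F)=0$. It remains to let $x$ run through $\mathbb N$ and $\vartheta$ through a countable family that exhausts $\Ex$.
\end{proof}

By (\ref{sup}) and (\ref{suplow}), the optimal order of the uniform error is $t^{-1/2}$. On the event that $K$ contains exactly one point of $\Ex$, (\ref{low}) shows that the limit law in (\ref{sup}) is optimal as well. When $K$ contains several points, $\theta_t^\star$ is optimal at each of them, but we do not claim that the law of the maximal error is the best possible.

\section{Conclusion}

For all $a>-1$, $|b|<1$, $|b|<a+1$, the drifts along one path of the noise fall into two classes.
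\begin{itemize}
\item Outside the zero set $\Ex$ of the Laplace transform of the noise, the LSE $\widetilde\theta_t$ converges exponentially fast. The set $\Ex$ is infinite, and its intensity on the logarithmic scale is $\sqrt{a+1-b^2}/(2\pi)$.
\item On $\Ex$, the three LSEs are inconsistent, and no estimator converges faster than at rate $\sqrt t$. The optimal limit law at $\theta\in\Ex$ is $\mathcal N(0,2\theta)$.
\end{itemize}
The estimator (\ref{star}) agrees eventually with the LSE on the first class and is efficient on the second. Its uniform error over a compact interval of drifts has the optimal order $t^{-1/2}$.

\section{Appendix}

We state here the standard results used above. The first combines Bulinskaya's lemma with the Rice formula for weighted zeros \cite[Theorem 6.4]{AW}.

\begin{theorem}[\cite{AW}]\label{A-rice}
Let $\xi$ and $M$ be jointly Gaussian centered processes. Assume that $\xi$ has unit variance and $C^1$ paths on $(0,\infty)$, and that $M$ has continuous paths on $[0,\infty)$. Then almost surely $\xi$ and $\xi'$ have no common zero. For every Borel function $\Psi\geq0$ on $(0,\infty)\times C[0,\infty)$,
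\[
E\sum_{\theta:\,\xi(\theta)=0}\Psi(\theta,M)=\frac1{\sqrt{2\pi}}\int_0^\infty E\left[|\xi'(\theta)|\,\Psi(\theta,M)\,\big|\,\xi(\theta)=0\right]d\theta,
\]
where the conditional law is given by Gaussian regression.
\end{theorem}

In \cite{AW} the formula is stated for $\theta$ in a compact set and bounded continuous $\Psi$. Both sides are then integrals of $\Psi$ against finite measures, so the formula extends as stated.

Let $W$ be an isonormal process on $\Hi$ that generates the underlying $\sigma$-field. Let $S$ be a self-adjoint Hilbert-Schmidt operator, with orthonormal eigenbasis $(f_j)$ and eigenvalues $(d_j)$. Put $I_2(S)=\sum_jd_j(W(f_j)^2-1)$. This is the double Wiener integral of the kernel of $S$. It is linear in $S$, and $E[I_2(S)I_2(S')]=2\,\mathrm{tr}(SS')$.

\begin{lemma}[\cite{NP}]\label{A-clt}
If $\|S_t\|\to0$ and $2\|S_t\|_2^2\to v<\infty$, then $I_2(S_t)\mix\sqrt v\,N$.
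\end{lemma}

Indeed, $\|S_t^2\|_2\leq\|S_t\|\,\|S_t\|_2\to0$. The Nualart-Peccati and Peccati-Tudor theorems \cite[Theorems 5.2.7 and 6.2.3]{NP} then give convergence jointly with any finite family of variables $W(f)$, with an independent limit.

\begin{lemma}\label{A-dens}
If $\|S\|<1$, then
\[
L=\exp\Big(-\tfrac12I_2(S)+\tfrac12\sum_j\big[\log(1+d_j)-d_j\big]\Big)
\]
is a probability density. Under $LdP$, the process $W$ is centered Gaussian with covariance operator $(I+S)^{-1}$.
\end{lemma}

This is Kakutani's theorem for the product of the laws $\mathcal N(0,(1+d_j)^{-1})$; see \cite{Bog}.

\end{document}
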